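# Bayesian Network Specifications and PP: A Proof by One Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Cozman and Mauá that Bayesian network specifications with first-order definitions *capture* $\mathsf{PP}$ on isomorphism-closed sets of finite relational structures. The proof writes a computation as a recurrence on bit vectors, and conditions fair coins on the event that they solve it. The recurrence has exactly one solution, so there is nothing to count. The same argument shows, for each $k\ge1$, that one definition with $k$ alternating blocks of predicate quantifiers suffices to capture $\mathsf{PP}^{\Sigma_k^p}$.

## 1 Introduction

Many languages describe large Bayesian networks through a few predicates and quantifiers [Getoor and Taskar, 2007]. Cozman and Mauá [2017; 2018; 2019] measured the expressivity of one such language. They showed that an isomorphism-closed set of finite structures can be recognized by inference in a fixed first-order specification exactly when it belongs to $\mathsf{PP}$.

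How much work does this theorem require? The simplest earlier proof that we know is that of Cozman [2016]. It is brief because it imports, following Saluja *et al.* [1995], the sentence built inside Grädel's [2007] proof of Fagin's theorem [Fagin, 1974]. That sentence has predicates for the states, the tape symbols and the head of a machine; see Cozman and Mauá [2016] for its use in networks. Its axioms describe the encoded input, the transitions, and the cells left unchanged. To obtain probabilities one must also exclude ill-formed configurations, and check that each computation path has exactly one description.

We keep the plan of that proof: roots are fair coins, and a linear order is obtained by conditioning. We replace the axioms by a single equation, which gives each row of an array of bits as a function of the preceding row. The equation has one solution whatever that function may be, so its correctness as a counting device needs no knowledge of the machine. We use neither Fagin's theorem nor any formula from its proof. The ingredients are classical, and are credited in Section 6.

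Sections 2 and 3 fix the definitions. Section 4 proves the main theorem, and Section 5 treats second-order definitions.

Intuitively, a specification lacks only recursion, which its acyclic graph forbids. Conditioning supplies it: draw a predicate at random, and then observe that it satisfies its own recursive definition.

## 2 Bayesian Networks from Logical Definitions

### 2.1 Preliminaries

Vocabularies are finite and relational, and may contain predicates of arity zero. Domains are finite and non-empty, and $N$ denotes the size of the domain. We write FFFO for function-free first-order logic with equality, and identify true with 1 and false with 0.

Let $\mathsf{ord}$ be the FFFO sentence saying that a binary predicate $<$ is a strict linear order. For tuples $s,t,u$ of a fixed length $\ell$, put

$$s\prec t\;:=\;\bigvee_{i\le \ell}\Big(s_i<t_i\wedge\bigwedge_{j<i}s_j=t_j\Big),\qquad \mathsf{next}(s,t)\;:=\;s\prec t\wedge\neg\exists u\,(s\prec u\wedge u\prec t),$$

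$$\mathsf{first}(t):=\neg\exists u\,(u\prec t),\qquad \mathsf{last}(t):=\neg\exists u\,(t\prec u).$$

When $\mathsf{ord}$ holds, we use the lexicographic order $\prec$ to identify the $\ell$-tuples with the numbers $0,\dots,N^\ell-1$. Then $\mathsf{next}(s,t)$ says that $t=s+1$.

### 2.2 Relational Specifications

Following Cozman and Mauá [2018], a *relational Bayesian network specification* (RELBN) is a directed acyclic graph on predicates in which

1. each root carries a rational probability $\alpha$;
2. each other node $s$ carries a *definition* $s(x)\Leftrightarrow\phi(x)$, where $x$ is a tuple of variables and $\phi$ is an FFFO formula in the parents of $s$.

A RELBN $\tau$ and a domain $\mathcal D$ yield a Bayesian network $\tau(\mathcal D)$ whose variables are the groundings of the predicates. The groundings of the roots are independent, each true with the probability of its predicate. The other groundings are computed from the definitions in topological order.

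For example, take roots $r$, $<$ and $z$ with probability $1/2$, write $\oplus$ for exclusive or, and define

$$B\Leftrightarrow \mathsf{ord}\wedge\forall x\,\Big(z(x)\Leftrightarrow \big(r(x)\oplus\exists y\,(\mathsf{next}(y,x)\wedge z(y))\big)\Big),\qquad A\Leftrightarrow\exists x\,(\mathsf{last}(x)\wedge z(x)).$$

Given $B=1$, the root $z$ is the running parity of $r$. Hence $A$ tells whether $r$ holds of an odd number of elements. Our main proof follows the same pattern.

## 3 Some Background on Complexity

**Machines** A probabilistic machine tosses one fair coin at each step, and may ignore the result. A language is in $\mathsf{PP}$ if some such machine, always halting in polynomial time, accepts with probability above $1/2$ exactly on the strings of the language. This is one of the standard equivalent definitions [Gill, 1977; Papadimitriou, 1994]. One tape, infinite to the right, is enough, since the usual simulation of several tapes has polynomial overhead and preserves acceptance probabilities. Allowing an oracle from the level $\Sigma_k^p$ of the polynomial hierarchy gives $\mathsf{PP}^{\Sigma_k^p}$.

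**Structures as Strings** Let $\mathfrak A$ be a structure of vocabulary $\mathcal V$, and let $<$ be a linear order on its domain. The *code* of $(\mathfrak A,<)$ is $1^N0$ followed by the truth values of each predicate in lexicographic order, padded with zeros to blocks of equal length. An isomorphism-closed set $\mathcal S$ of structures belongs to a complexity class when the language of all codes of its members does. By closure under isomorphism, the code of $(\mathfrak A,<)$ is in this language if and only if $\mathfrak A\in\mathcal S$, whatever the order.

## 4 First-Order Specifications Capture PP

Let $\tau$ be a RELBN whose vocabulary contains $\mathcal V$ and two distinguished predicates $A$ and $B$ of arity zero. A $\mathcal V$-structure $\mathfrak A$ with domain $\mathcal D$ provides *evidence* $\mathbf E$, which fixes every grounding of $\mathcal V$ to its value in $\mathfrak A$. We say that $\tau$ *accepts* $\mathfrak A$ if

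$$\mathbb P_{\tau(\mathcal D)}(A=1\mid B=1,\mathbf E)>1/2 .$$

In every other case, including that of a condition with probability zero, $\tau$ rejects $\mathfrak A$.

The following is Theorem 2 of Cozman and Mauá [2018].

**Theorem 1.** *An isomorphism-closed set $\mathcal S$ of finite structures, over a non-empty finite vocabulary $\mathcal V$, belongs to $\mathsf{PP}$ if and only if some RELBN accepts exactly the members of $\mathcal S$.*

*Proof.* **From networks to machines.** Suppose that $\tau$ accepts exactly $\mathcal S$. Let $q$ be a common denominator of its root probabilities, and fix $b$ with $2^b\ge q$. Our machine rejects strings that are not codes.

Given a code of $\mathfrak A$, it draws a uniform $u\in\{0,\dots,2^b-1\}$ for each grounding of each root. It makes the grounding true when $u<\alpha q$, where $\alpha$ is the probability of that root. Call the trial *valid* if all draws are below $q$. This has some probability $c>0$, and in a valid trial the roots have their prescribed joint distribution.

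The machine then evaluates the definitions, which takes polynomial time because $\tau$ is fixed. If the trial is valid and agrees with $B=1$ and $\mathbf E$, it outputs $A$. Otherwise it outputs a fair coin. It therefore accepts with probability

$$\tfrac12+c\,\Big(\mathbb P(A=1,B=1,\mathbf E)-\tfrac12\,\mathbb P(B=1,\mathbf E)\Big),$$

which exceeds $1/2$ exactly when $\tau$ accepts $\mathfrak A$.

**From machines to networks.** Suppose that $\mathcal S\in\mathsf{PP}$, and let $K\ge1$ bound the arities in $\mathcal V$. The *table* of $(\mathfrak A,<)$ is the word with one letter for each $K$-tuple $x$, in lexicographic order. That letter lists the truth values $r(x_1,\dots,x_a)$ for $r\in\mathcal V$, where $a$ is the arity of $r$.

The code can be computed from the table in polynomial time. So there is a one-tape polynomial-time machine $M$ that accepts the table of $(\mathfrak A,<)$ with probability above $1/2$ exactly when $\mathfrak A\in\mathcal S$. We may assume that $M$ starts on cell 0 in a non-accepting state, never moves left of that cell, and keeps its configuration once it halts. Choose $\ell>K$ so that $M$ halts in fewer than $N^\ell$ steps whenever $N\ge2$.

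*Step 1: the recurrence.* The *content* of a cell is its symbol, together with the state of $M$ if the head is there. Name the contents by vectors in $\{0,1\}^m$, for $m$ large enough, so that

- a blank cell without the head is the zero vector;
- the first bit is 1 exactly for the contents that carry the accepting state.

The next content of a cell is determined by its present content, those of its two neighbors, and the coin. Let $f:\{0,1\}^{3m+1}\to\{0,1\}^m$ be this rule, extended arbitrarily to arguments that never occur. Let $w(p)$ be the initial content of cell $p$. Given bits $Y(0),\dots,Y(N^\ell-1)$, consider arrays of vectors $Z(t,p)$, with $0\le t,p<N^\ell$, such that

$$Z(0,p)=w(p),\qquad Z(t+1,p)=f\big(Z(t,p-1),\,Z(t,p),\,Z(t,p+1),\,Y(t)\big),\tag{1}$$

where $Z(t,-1)$ and $Z(t,N^\ell)$ are read as zero.

Each row determines the next, so **(1) has exactly one solution for each $Y$**. The head cannot reach cell $N^\ell$ before time $N^\ell$, so row $t$ of this solution is the configuration of $M$ at time $t$ under the coins $Y$. Thus, for $N\ge2$, the machine accepts if and only if some entry has first bit 1. For $N=1$ the only entry is $w(0)$, whose first bit is 0.

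*Step 2: the formula.* Take new predicates $<$, $Y$ and $Z_1,\dots,Z_m$, of arities $2$, $\ell$ and $2\ell$ respectively. The variables $s,t,p,u$ range over $\ell$-tuples, and $Z_j(t,p)$ stands for bit $j$ of $Z(t,p)$. When $<$ is a linear order, $w(p)$ is determined by the following first-order conditions on $p$:

- whether $\mathsf{first}(p)$ holds, which locates the head;
- whether the first $\ell-K$ coordinates of $p$ all equal the least element, which says that cell $p$ holds a letter of the table;
- the atoms $r(p_{\ell-K+1},\dots,p_{\ell-K+a})$ for $r\in\mathcal V$, which give that letter.

Every Boolean function is expressed by a propositional formula. So bit $j$ of $w(p)$ is expressed by an FFFO formula $w_j(p)$, and bit $j$ of $f$ by a propositional formula $f_j$. The bits of the two neighbors are

$$L_i(s,p):=\exists u\,(\mathsf{next}(u,p)\wedge Z_i(s,u)),\qquad R_i(s,p):=\exists u\,(\mathsf{next}(p,u)\wedge Z_i(s,u)).$$

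These are false when the neighbor is missing, as (1) requires. Writing $L,Z,R$ for the lists of $m$ formulas, put

$$\phi_j(t,p):=\big(\mathsf{first}(t)\wedge w_j(p)\big)\vee\exists s\,\Big(\mathsf{next}(s,t)\wedge f_j\big(L(s,p),Z(s,p),R(s,p),Y(s)\big)\Big),$$

$$\mathsf{run}:=\forall t\,\forall p\bigwedge_{j\le m}\big(Z_j(t,p)\Leftrightarrow\phi_j(t,p)\big),\qquad \mathsf{acc}:=\exists t\,\exists p\;Z_1(t,p).$$

When $<$ is a linear order, $\mathsf{run}$ says precisely that $Z$ solves (1).

*Step 3: the network.* There are finitely many one-element $\mathcal V$-structures up to isomorphism, so some FFFO sentence $\theta$ holds in exactly the one-element members of $\mathcal S$. Make $<$, $Y$, the $Z_j$ and the predicates of $\mathcal V$ roots with probability $1/2$, and define

$$B\Leftrightarrow\mathsf{ord}\wedge\mathsf{run},\qquad\qquad A\Leftrightarrow\mathsf{acc}\vee\theta .$$

Fix $\mathfrak A$. Given $\mathbf E$, all interpretations of $(<,Y,Z)$ are equally likely. Exactly one of them satisfies $B$ for each pair consisting of a linear order and an interpretation of $Y$. So the condition $(B=1,\mathbf E)$ has positive probability, and under it this pair is uniformly distributed. For $N\ge2$ the sentence $\theta$ is false, and we get

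$$\mathbb P(A=1\mid B=1,\mathbf E)=\frac1{N!}\sum_{<}\Pr\big[M\text{ accepts the table of }(\mathfrak A,<)\big].\tag{2}$$

The $N!$ probabilities on the right all exceed $1/2$ if $\mathfrak A\in\mathcal S$, and none does otherwise. Hence their average exceeds $1/2$ exactly when $\mathfrak A\in\mathcal S$. For $N=1$, the condition makes $\mathsf{acc}$ false, so $A$ equals $\theta$ and the decision is again correct. $\square$

The network just built has only fair coins as roots, and only two definitions. Three tasks of the earlier proof have disappeared.

- **Matching models with computation paths.** Every interpretation of the $Z_j$ is an array of vectors, and (1) selects one array. No axiom is needed for the uniqueness of a state, symbol or head position, for unchanged cells, or for individual transitions.
- **Describing the encoded input in logic.** The table is given by atomic formulas, and the machine does the recoding.
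- **Comparing the orders.** Different orders give different inputs, possibly with different acceptance probabilities. Equation (2) needs only that these lie on the same side of the threshold.

## 5 On to Second-Order Definitions

A $\Sigma_k^1$ formula consists of $k$ alternating blocks of predicate quantifiers, the first existential, followed by an FFFO formula. We now allow such formulas as definitions. Their free predicates must be parents of the defined node, and acceptance is as before.

We use the standard description of $\Sigma_k^p$ [Stockmeyer, 1977]. Its languages are those defined by $k$ alternating quantifiers over strings of polynomial length, the first existential, followed by a polynomial-time test. The next lemma is the ordered case of the theorems of Fagin and Stockmeyer. Section 4 already contains what is needed to prove it.

**Lemma 2.** *Let $k\ge1$. Let $Q(t)$ be a property of an ordered structure and a tuple $t$ of fixed length, decidable in $\Sigma_k^p$ from the code and the number $t$. Then some $\Sigma_k^1$ formula expresses $Q(t)$ on all ordered structures with $N\ge2$.*

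*Proof.* Represent $t$ by a predicate $U$ that holds of $t$ alone. Since $N\ge2$, the quantified strings can be stored as the initial truth values of predicates $W_1,\dots,W_k$ of large enough arity. Then $Q(t)$ has the form $\exists W_1\forall W_2\cdots$ "$M$ accepts the table of the expanded structure", with $M$ deterministic and polynomial-time.

Steps 1 and 2 apply to this $M$, which ignores its coins. By uniqueness, its acceptance is equivalent both to $\exists Y\exists Z\,(\mathsf{run}\wedge\mathsf{acc})$ and to $\forall Y\forall Z\,(\mathsf{run}\Rightarrow\mathsf{acc})$. Use the form that matches the quantifier of $W_k$, and replace each atom $U(x)$ by $x=t$. $\square$

**Theorem 3.** *Let $k\ge1$, and let $\mathcal S$ be an isomorphism-closed set of finite structures over a non-empty finite vocabulary $\mathcal V$. The following are equivalent:*

*(a) $\mathcal S\in\mathsf{PP}^{\Sigma_k^p}$;*

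*(b) $\mathcal S$ is the set accepted by a specification with one $\Sigma_k^1$ definition, all others being first-order;*

*(c) $\mathcal S$ is the set accepted by a specification with any number of $\Sigma_k^1$ definitions, all others being first-order.*

*Proof.* Clearly (b) implies (c). To see that (c) implies (a), use the sampling machine of Theorem 1. Once the parents of a node are known, the value of each of its groundings is a $\Sigma_k^p$ question. A single oracle can serve the finitely many definitions.

Assume (a). Let $M$ decide $\mathcal S$ from codes, with an oracle $O\in\Sigma_k^p$. Choose $\ell$ so that $M$ halts within $T=N^\ell-1$ steps whenever $N\ge2$, and take new $\ell$-ary predicates $C$ and $G$. Run $M$ on the code of $(\mathfrak A,<)$ for steps $0,\dots,T-1$. At step $t$, use $C(t)$ as the coin and $G(t)$ as the answer to the query, if there is one. Define $Q(t)$ as follows:

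- for $t<T$, it says that this run asks a query at step $t$ and that the query belongs to $O$;
- for $t=T$, it says that the run has accepted.

Deciding $Q$ takes a polynomial-time simulation followed by at most one test of membership in $O$, whose answer is returned unchanged. So $Q$ is in $\Sigma_k^p$, and Lemma 2 gives a $\Sigma_k^1$ formula $\psi(t)$ for it.

Now $Q(t)$ depends on $G$ only through the values $G(s)$ with $s<t$. The equations $G(t)\Leftrightarrow Q(t)$ are therefore another recurrence, with exactly one solution for each order and each $C$. By induction on $t$, this solution answers every query correctly. So $G(T)$ is the verdict of $M$ with oracle $O$ and coins $C$.

Make $<$, $C$, $G$ and the predicates of $\mathcal V$ roots with probability $1/2$. With $\mathsf{two}:=\exists x\exists y\,(x\ne y)$ and $\theta$ as in Step 3, define

$$H(t)\Leftrightarrow\psi(t),$$

$$B\Leftrightarrow\mathsf{ord}\wedge\big(\mathsf{two}\Rightarrow\forall t\,(G(t)\Leftrightarrow H(t))\big),\qquad A\Leftrightarrow\theta\vee\big(\mathsf{two}\wedge\exists t\,(\mathsf{last}(t)\wedge G(t))\big).$$

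For $N\ge2$, the pair $(<,C)$ is uniform given $B=1$ and $\mathbf E$, so the averaging argument of Step 3 applies. For $N=1$, the condition has positive probability and $A$ equals $\theta$. This proves (b). $\square$

For $k=1$, the equivalence of (a) and (b) is Theorem 3 of Cozman and Mauá [2018]. For general $k$ it is their Theorem 4, if their $k$ existential definitions are read as nested pieces of one $\Sigma_k^1$ formula, as the discussion preceding that theorem suggests. The nesting matters. If the $k$ definitions are separate nodes, each with its own bound predicates, then the case $k=1$ of (c) shows that they stay within $\mathsf{PP}^{\mathsf{NP}}$.

## 6 Conclusion: What Does the Theorem Rest On?

The capture of $\mathsf{PP}$ rests on two facts. One step of a machine is a local Boolean function, and conditioning fair coins on a uniquely solvable equation leaves its parameters uniformly distributed. With oracles, the second fact is applied to the sequence of oracle answers.

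The devices we have combined have a long history. Computation tables with a local rule and a separate relation for the machine's choices appear in the proofs of Fagin's theorem by Papadimitriou [1994] and Immerman [1999]. Kolaitis [1990] showed that inductive definitions can be turned into first-order conditions with unique solutions. Answering with a fair coin when a condition fails is the usual way of placing inference in $\mathsf{PP}$; see Darwiche [2009]. Guessing oracle answers under a counting quantifier is familiar from Torán [1991]. Related logical characterizations are those of $\#\mathsf P$ by Saluja *et al.* [1995] and of the counting hierarchy by Kontinen [2009].

The capture theorems themselves, and the idea of conditioning on a random order, are due to Cozman and Mauá. Our contribution is to arrange these devices so that the whole argument can be written out briefly, with no imported encoding to verify.
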